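# Tight $T^{4/7}$ Regret for Replay SGD on Realizable Quasar-Convex Models under Adaptive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning often trains its dynamics model by stochastic gradient descent (SGD) on a uniformly sampled replay buffer, while the policy changes the data distribution. Nan et al. (2025) bound the resulting regret in terms of total-variation drift, and their bound is linear in the number of episodes $T$ after one abrupt change midway through training. We determine the worst-case regret of this update when the drift is unrestricted and may react to the model. For smooth models whose squared prediction loss is realizable and quasar-convex, with constant step size $\alpha$ below a fixed threshold and batch size $B$, it is

$$\Theta\Big(\min\Big\{T,\ \sqrt{T/\alpha}+\big(T^4/(\alpha B^2)\big)^{1/7}\Big\}\Big).$$

The last term disappears for models that are linear in their parameters. The upper bound is independent of dimension. The lower bound is an example in which mini-batch noise carries the parameter away from new data before they are replayed. In this class, a batch size of order $T^{1/4}$ is necessary and sufficient for $\sqrt T$ regret.

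## 1 Introduction

A robot that learns from its own rollouts trains its model on old data and uses it on new data. The two distributions differ because the policy changes, and the policy changes in response to the model. A guarantee for the whole loop must therefore allow the data to depend on the learner.

Nan et al. (2025) study such a loop and demonstrate it on a hydraulic excavator and a soft arm. In their analysis, each episode is followed by one mini-batch SGD step on the whole buffer. Let $\Delta_t$ be the total-variation distance between the data distributions of episodes $t-1$ and $t$. Under a Polyak–Łojasiewicz (PL) condition, and for distributions fixed in advance, they bound the model regret by a constant times

$$\sum_{t=1}^T\frac1t\sum_{i=2}^t(i-1)\Delta_i+\frac1\alpha\sum_{t=1}^T\Delta_t+\alpha T+\frac1\alpha. \tag{1}$$

The first term is of order $T$ as soon as $\Delta_{\lfloor T/2\rfloor}=1$. The authors argue that cautious policy updates keep the drift small, and they leave a rigorous analysis of the coupling open.

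The dynamics in their setting are deterministic, so a sufficiently expressive model can fit all episodes at once. We ask how far (1) can be improved in that case. For quasar-convex losses the drift terms can be removed entirely. What remains is a cost of uniform replay itself, which for nonlinear models can exceed $\sqrt T$ by a polynomial factor.

### 1.1 Contributions

We first bound the loss on new episodes by the training loss on the buffer (Theorem 1). This needs only smoothness, boundedness and a step size below a constant. For realizable quasar-convex losses it gives the regret stated in the abstract.

We then prove a lower bound that matches in $T$, $\alpha$ and $B$, with no logarithmic gap (Theorem 2). Its data process reacts to the current model. With a bounded batch size, no constant step size improves on $T^{4/7}$ in the worst case.

Finally, we obtain sublinear policy regret for the coupled loop without a drift assumption (Corollary 1). This also requires a PL policy cost, a preconditioner chosen before each episode, and a bound on gradient error in terms of prediction error.

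Section 2 reviews related work. Section 3 gives the setting and the bounds, and Section 4 constructs the examples. Section 5 discusses consequences and limitations, and Section 6 concludes. The longer derivations are in the Appendix.

## 2 Related Work

### 2.1 Learning from a Replay Buffer

Besides (1), the closest analysis is that of Korda et al. (2015), who study SGD on a uniformly sampled, growing least-squares data set. Their tracking guarantee requires a lower bound on the smallest eigenvalue of the feature covariance. Bresler et al. (2020) analyze replay for least squares with Markovian data. We allow nonlinear models and place no condition on coverage or mixing.

### 2.2 SGD under Interpolation

Gradient descent on the newest sample has bounded cumulative loss in realizable linear regression (Cesa-Bianchi et al., 1996). The underlying distance argument extends to quasar-convex losses (Hardt et al., 2018; Hinder et al., 2020). Liu et al. (2023) prove a related, weaker condition for wide networks. Recent last-iterate bounds under interpolation (Attia et al., 2025; Schliserman and Koren, 2026) concern a fixed distribution. They do not control the loss on an episode that has weight only $1/t$ in the training objective.

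Our upper bound adapts two known devices: comparison with an earlier iterate (Shamir and Zhang, 2013), and the Moreau envelope as a potential (Davis and Drusvyatskiy, 2019).

### 2.3 Motion Induced by Gradient Noise

Noise across a valley of minimizers can move SGD along the valley (Blanc et al., 2020). Li et al. (2022), building on Katzenberger (1991), describe this motion in the small-step limit through a Lyapunov equation. The motion can circulate, as in their $k$-phase motor and the cycling example of Damian et al. (2021). We borrow this mechanism. The new elements are a finite-step analysis at a fine spatial scale, its use in a realizable quasar-convex problem, and a proof that the resulting regret is the largest possible.

## 3 Methodology

### 3.1 Problem Formulation

For a transition $z=(x,u,x^+)$, the residual and loss of the model $f_\theta$ are

$$r(\theta;z)=f_\theta(x,u)-x^+,\qquad \ell(\theta;z)=\tfrac12\|r(\theta;z)\|^2 .$$

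Episode $t$ supplies a probability distribution $\nu_t$ on transitions, for example the empirical distribution of a rollout. It may depend on the entire past, on the current parameter $\theta_t$, and on fresh randomness. We call the sequence $(\nu_t)$ a *data process*. The buffer distribution is $\mu_t=\frac1t\sum_{i\le t}\nu_i$. Define

$$L_t(\theta)=\int\ell(\theta;z)\,d\nu_t,\qquad F_t(\theta)=\int\ell(\theta;z)\,d\mu_t,\qquad \bar R_T=\sum_{t=1}^TL_t(\theta_t).$$

We state the assumptions in normalized units.

**Assumption 1 (smooth model).** The iterates stay in a compact convex set $\Theta$ of diameter at most 2. On $\Theta$, for every $z$, we have $\|r\|\le1$ and $\|D_\theta r\|\le1$, and $D_\theta r$ is $\Lambda$-Lipschitz in $\theta$ for some $\Lambda\in[0,1]$.

Models that are linear in their parameters have $\Lambda=0$.

**Assumption 2 (realizable, quasar-convex loss).** The set $\Theta$ is the unit ball around a parameter $\theta^\star$. For some $\gamma\in(0,1]$, all $z$ and all $\theta\in\Theta$,

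$$r(\theta^\star;z)=0,\qquad\langle\nabla\ell(\theta;z),\theta-\theta^\star\rangle\ge\gamma\,\ell(\theta;z).$$

Every realizable convex loss satisfies the inequality with $\gamma=1$. Under Assumption 2 each $L_t$ has minimum zero. Hence $\bar R_T$ is the regret against the best parameter for each episode, which is the comparator of Nan et al. (2025).

### 3.2 Algorithm

Start from $\theta_1\in\Theta$. After episode $t$, draw $z_{t,1},\dots,z_{t,B}$ independently from $\mu_t$ and set

$$\theta_{t+1}=\theta_t-\frac\alpha B\sum_{i=1}^B\nabla\ell(\theta_t;z_{t,i}). \tag{2}$$

This is the model update analyzed by Nan et al. (2025). We write $\mathbb E_t$ for expectation given everything before this draw, including $\nu_t$.

### 3.3 Theoretical Analysis

#### 3.3.1 Online Policy Learning

We first record how model errors reach the policy. Let $g(\phi;\tilde x)$ be the episode cost of the policy $\phi$ on a reference $\tilde x$, and let $G(\phi)=\mathbb E\,g(\phi;\tilde x)$. References are i.i.d., and $\nabla G=\mathbb E\nabla g$. The update is

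$$\phi_{t+1}=\phi_t-\eta P_t^{-1}\big(\nabla g(\phi_t;\tilde x_t)+\delta_t\big),$$

where $\delta_t$ is the error caused by using the Jacobians of the learned model.

**Assumption 3 (policy).** On a convex set containing the iterates, $G$ has a Lipschitz gradient and satisfies $\|\nabla G\|^2\ge2\mu_g(G-G^\star)$, where $G^\star$ is its minimum and $\mu_g>0$. The gradient estimates are uniformly bounded. The symmetric matrix $P_t$ is chosen before $\tilde x_t$ is drawn, and its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

The descent lemma and Young's inequality give

$$\mathbb EG(\phi_{t+1})\le\mathbb EG(\phi_t)-c\eta\,\mathbb E\|\nabla G(\phi_t)\|^2+C\eta\,\mathbb E\|\delta_t\|^2+C\eta^2 .$$

Summing over $t$ and applying the PL inequality yields the standard bound

$$\mathbb ER_T:=\sum_{t=1}^T\mathbb E[G(\phi_t)-G^\star]\le C\Big(\frac1\eta+\eta T+\sum_{t=1}^T\mathbb E\|\delta_t\|^2\Big). \tag{3}$$

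The constants here depend on those of Assumption 3 and on $G(\phi_1)-G^\star$. In the rest of the paper, $c$ and $C$ denote positive absolute constants.

#### 3.3.2 Online Model Learning

Define the scaled training loss and the rate

$$\mathcal E_T=\alpha\sum_{t=1}^T\mathbb EF_t(\theta_t),\qquad Q_T=\sqrt{\frac T\alpha}+\Big(\frac{\Lambda^2T^4}{\alpha B^2}\Big)^{1/7}.$$

**Theorem 1.** *Under Assumption 1 and for $\alpha\le1/8$, every data process satisfies*

$$\mathbb E\bar R_T\le C(1+\mathcal E_T)\,Q_T .$$

*If Assumption 2 also holds and $\alpha\le\gamma/2$, then $\mathbb E\bar R_T\le CQ_T/\gamma$.*

The first statement is proved in Appendix A. For the second, let $\hat F_t$ be the mini-batch loss at $\theta_t$. Its gradient has squared norm at most $2\hat F_t$, so

$$\|\theta_{t+1}-\theta^\star\|^2\le\|\theta_t-\theta^\star\|^2-2\alpha(\gamma-\alpha)\hat F_t\le\|\theta_t-\theta^\star\|^2-\alpha\gamma\hat F_t. \tag{4}$$

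Summing gives $\mathcal E_T\le1/\gamma$. Inequality (4) also shows that the iterates stay in $\Theta$ automatically in this case.

**Theorem 2.** *For each $\Lambda\in[0,1]$ there is $c_\Lambda>0$ with the following property. For all $T,B\ge1$ and $\alpha\le1/8$, there are a data process and a model with $O(T^{1/7})$ parameters, satisfying Assumptions 1 and 2 with $\gamma=1$, such that*

$$\mathbb E\bar R_T\ge c_\Lambda\min\{T,Q_T\}.$$

The examples are given in Section 4. Since $\bar R_T\le T/2$ always, the two theorems determine the worst-case regret up to a factor that depends only on $\Lambda$ and $\gamma$.

#### 3.3.3 Summary

Theorem 1 holds for every data process, including the one produced by the policy. It can therefore be combined with (3) without circular reasoning.

**Corollary 1.** *Let Assumptions 1–3 hold, with $\alpha=\min\{1/8,\gamma/2\}$ and $\eta=T^{-1/2}$. Suppose that, for some $\rho\in(0,1]$, some constant $C_\delta$ and all $t$,*

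$$\mathbb E\|\delta_t\|^2\le C_\delta\big(\mathbb EL_t(\theta_t)\big)^\rho. \tag{5}$$

*Then $\mathbb ER_T=O(T^{1-3\rho/7})$. If $B\ge T^{1/4}$ or $\Lambda=0$, then $\mathbb ER_T=O(T^{1-\rho/2})$.*

*Proof.* By Jensen's inequality, $\sum_t\mathbb E\|\delta_t\|^2\le C_\delta T^{1-\rho}(\mathbb E\bar R_T)^\rho$. Apply Theorem 1 and (3). ∎

Condition (5) quantifies the data-richness premise of Nan et al. (2025). Lin et al. (2024) study reductions of this type from Jacobian error to prediction error.

#### 3.3.4 Remarks

Our assumptions and those behind (1) are not comparable. We avoid the PL condition on the buffer because, for a realizable model, it prevents late data from imposing any new constraint. Indeed, suppose that $\|\nabla F_{t+1}\|^2\ge2\mu_0F_{t+1}$ and that $F_t(\theta)=0$. Then

$$\frac{2\mu_0L_{t+1}(\theta)}{t+1}\le\frac{\|\nabla L_{t+1}(\theta)\|^2}{(t+1)^2}\le\frac{2L_{t+1}(\theta)}{(t+1)^2}.$$

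Once $t+1>1/\mu_0$, this forces $L_{t+1}(\theta)=0$. Under a uniform PL condition, a model that fits the first $\lceil1/\mu_0\rceil$ episodes thus fits every later one. Assumption 2 lets the robot enter a new operating region at any time.

## 4 Examples

We specify residuals on finitely many data points, with $\theta^\star=0$. To view them as a dynamics model, place the points at distinct state–action pairs, take $f\equiv0$, and extend the residuals using disjoint bump functions. Scalar residuals are padded with a zero where needed.

### 4.1 Linear Model

Let $r(\theta;z)=z\theta$ with $z\in\{0,1\}$ and $\theta_1=1$. Present $z=0$ for $T_0=\lfloor T/2\rfloor$ episodes and $z=1$ afterwards.

In episode $T_0+k$ the point $z=1$ has buffer mass at most $2k/T$. Hence $\mathbb E\theta_{T_0+k}\ge1-\alpha k(k-1)/T$. This is at least $1/2$ for $k\le\lceil\frac12\sqrt{T/\alpha}\rceil$, and each such episode has expected loss at least $1/8$. Therefore

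$$\mathbb E\bar R_T\ge\tfrac1{16}\min\{T,\sqrt{T/\alpha}\}. \tag{6}$$

### 4.2 Nonlinear Model

We begin with a heuristic, for constant $\alpha$ and $B$. Old data with root-mean-square residual $\sigma$ can drive the parameter along a curve at speed $\sigma^{3/2}$. Inequality (4) allows this to last for about $\sigma^{-2}$ episodes. On each unit segment of the curve we present a new point with constant loss, which collects buffer mass about $\sigma^{-3/2}/T$. If $\sigma^{-2}\sigma^{-3/2}\lesssim T$, these points are rarely replayed while their loss is nonzero. The regret is then $\sigma^{-2}\approx T^{4/7}$.

We now give the construction.

**The curve.** In $\mathbb C^m=\mathbb R^{2m}$, let $\Gamma(s)=m^{-1/2}(e^{\mathrm i\omega ks})_{k=1}^m$, where $\omega$ is chosen so that $\|\Gamma'\|=1$. Then $\|\Gamma\|=1$ and $1\le\omega m\le\sqrt3$, so each derivative of $\Gamma$ is bounded independently of $m$. For $0\le u\le\pi/\omega$,

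$$\|\Gamma(s+u)-\Gamma(s)\|^2=\frac2m\sum_{k=1}^m(1-\cos\omega ku)\ge\min\{4u^2/\pi^2,1\}.$$

For $\omega mu\le\pi$ this follows from $1-\cos a\ge2a^2/\pi^2$. Otherwise it follows from the Dirichlet kernel bound $\sum_k\cos\omega ku\le\pi/(2\omega u)$.

Consider the cone of nonzero points $p$ with $\operatorname{dist}(p/\|p\|,\Gamma)<d_0$, for a small absolute constant $d_0$. By the separation bound, all points of the curve nearest to $p$ lie on one short arc. On that arc $\langle p,\Gamma(s)\rangle$ is strictly concave, so the nearest point $\Gamma(s(p))$ is unique. We choose $\omega s(p)\in(-\pi,\pi]$. The implicit function theorem gives

$$\nabla s=\frac{\Gamma'(s)}{\langle p,-\Gamma''(s)\rangle}.$$

The function $s$ is constant along rays. Put $q(p)=\|p-\Gamma(s(p))\|^2$. On the part of the cone with $1/2\le\|p\|\le2$ and $|\omega s|<\pi$, the first two derivatives of $s$ and $q$ are bounded by $C$, and

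$$\langle\nabla q,\nabla s\rangle=0,\qquad\big|\|p\|-1\big|+\big|\|\nabla s\|^2-1\big|\le C\sqrt q. \tag{7}$$

**The motor.** The following stiffness profile converts noise into forward motion.

**Lemma 1.** *There are smooth, $2\pi$-periodic, symmetric $2\times2$ matrix functions $K(S)\succeq2I$ and $A(S)$, and a constant $a_0>0$, such that*

$$KA+AK=-K',\qquad A_{11}\equiv a_0. \tag{8}$$

*Proof.* Let

$$D=\begin{pmatrix}-\sin S&1-\cos S\\1-\cos S&\sin S\end{pmatrix},\qquad d=\sqrt{3-2\cos S}.$$

Then $D^2=(d^2-1)I$, so $K_0=dI+D$ is positive definite. Differentiating this identity shows that $A_0=-D'/(2d)$ satisfies $K_0A_0+A_0K_0=-K_0'$.

The entry $(A_0)_{11}=\cos S/(2d)$ has a positive mean $a_0$, as one sees by pairing $S$ with $S+\pi$. Let $J$ be a periodic antiderivative of $2((A_0)_{11}-a_0)$. Then $K=e^JK_0$ and $A=A_0-\frac12J'I$ satisfy (8). Adding a large constant to $J$ gives $K\succeq2I$. ∎

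Fix a smooth nondecreasing function $\varsigma\le2$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. For $Y\in\mathbb R^2$, put

$$U(S,Y)=\tfrac12\varsigma\big(Y^\top(K(S)-I)Y\big).$$

This function takes values in $[0,1]$, has bounded derivatives, and is quadratic in $Y$ near $Y=0$.

**The cutoffs.** All cutoffs are smooth with values in $[0,1]$. Let $\chi(p)=\chi_1(\|p\|)\,\chi_2(q(p/\|p\|))\,\chi_3(\omega s(p))$, extended by zero outside the cone. The three factors, a gate $\psi$ and a bump $\beta$ are chosen as follows.

| Function | Equals 1 on | Vanishes on |
|---|---|---|
| $\chi_1$ (nondecreasing) | $[3/4,\infty)$ | $[0,1/2]$ |
| $\chi_2$ | $[0,d_0^2/4]$ | $[d_0^2/2,\infty)$ |
| $\chi_3$ | $[-1,1]$ | $\mathbb R\setminus(-2,2)$ |
| $\psi$ | $[-1/3,1/3]$ | $\mathbb R\setminus(-2/3,2/3)$ |
| $\beta$ | $[0,1]$ | $\mathbb R\setminus(-1,2)$ |

**The model.** We use absolute constants $\lambda$, $c_0$ and $C_0$, chosen in that order, with the first two small and the last large. Define

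$$R=\Big(\frac{T^4}{\alpha B^2}\Big)^{1/7},\qquad\sigma=(\alpha R)^{-1/2},\qquad h=\sqrt{\frac{\sigma\alpha}B},\qquad v=\alpha\sigma h=\frac{\alpha R}T,$$

and let $N=\lfloor c_0R\rfloor$ and $w=\lceil1/v\rceil$. Assume for now that

$$\alpha\le\lambda^4/3,\qquad R\ge C_0\sqrt{T/\alpha}. \tag{9}$$

Since $\alpha R\le(\alpha T)^{4/7}$, this implies $\alpha T\ge C_0^{14}$, $\sigma\le C_0^{-4}$ and $v\le R/T\le C_0^{-6}$.

The parameter is $\theta=(p,y,\zeta)\in\mathbb R^{2m}\times\mathbb R^2\times\mathbb R$, where $m=\lceil C(1+vN)\rceil=O(T^{1/7})$ for a large constant $C$. Write $\chi=\chi(p)$, $\psi=\psi(\zeta/\|p\|)$, $s=s(p)$ and $\mathbf e=(1,0)$. The residuals are

$$\begin{aligned}
r(\theta;z_{\rm c})&=\chi\psi\sqrt{\sigma^2\|p\|^2+4\sigma h^2\,U(s/h,y/h)},\\
r(\theta;z_\pm)&=\chi\psi\,\big(y\pm\lambda\sqrt\sigma\,\|p\|\,\mathbf e\big),\\
r(\theta;z_j)&=\chi\,\|p\|\,\beta(s-j)\qquad(j\in\mathbb Z),\\
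r(\theta;z_{\rm g})&=\zeta,\qquad r(\theta;z_\emptyset)=0 .
\end{aligned}$$

Only finitely many of them are nonzero. The points $z_\pm$ supply noise, $z_{\rm c}$ converts it into motion, and $z_{\rm g}$ opens the gate $\psi$. The points $z_j$ are the new data.

**Lemma 2.** *On the ball $\|\theta\|\le2$, the first two derivatives of every residual are bounded by an absolute constant $C_1\ge1$. Moreover, $r(0;z)=0$ and $\langle\nabla\ell,\theta\rangle\ge\ell$.*

*Proof.* The derivative bounds need checking only for $z_{\rm c}$. Its residual is $\chi\psi\sigma\sqrt W$, where $W=\|p\|^2+4(\alpha/B)U$. On the support of $\chi$ we have $1/4\le W\le C$. Since $\alpha/(Bh^2)=1/\sigma$, we also have $\|\nabla W\|^2+\|\nabla^2W\|\le C/\sigma$. The prefactor $\sigma$ compensates for this.

Along each ray, $\chi$ is nondecreasing, while $\psi$ and $s$ are constant. All other factors except $\sqrt W$ are homogeneous of degree one. Finally, $U$ is nondecreasing along rays, so $\langle\nabla W,\theta\rangle\ge2\|p\|^2\ge W$ on the support of $\chi$, using $\alpha\le1/16$. ∎

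**The data process.** Start at $\theta_1=(\Gamma(0),0,1)$.

1. In the first $T_0=\lfloor T/2\rfloor$ episodes, put mass $1/2$ on $z_{\rm c}$, mass $\sigma/2$ on each of $z_\pm$, and the rest on $z_\emptyset$. Since $\psi=0$ near $\theta_1$, the parameter does not move.
2. In each of the next $N$ episodes, let $j=\lfloor s(p_t)\rfloor$. If $j$ is defined and $z_j$ has been presented fewer than $w$ times, put mass $1/2$ on each of $z_j$ and $z_{\rm g}$. Otherwise present only $z_{\rm g}$.
3. In the remaining episodes, present $z_\emptyset$.

**Proposition 1.** *Under (9), this model and data process satisfy $\mathbb E\bar R_T\ge cR$.*

The proof is in Appendix B.

*Proof of Theorem 2.* For $\Lambda=0$, use (6). For $\Lambda>0$, let $b=\min\{\lambda^2,\Lambda/(2C_1)\}$ and $\alpha'=b^2\alpha\le\lambda^4/3$. Let $R'$ be the value of $R$ for the step size $\alpha'$.

If $R'<C_0\sqrt{T/\alpha'}$, then $Q_T\le(1+C_0/b)\sqrt{T/\alpha}$, and (6) suffices.

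Otherwise, build the example for $\alpha'$ and replace its residuals by $\frac b2r(2\theta;z)$. Start from half the initial parameter above, and let the data process read $2\theta_t$. By Lemma 2 and (4), Assumptions 1 and 2 hold on the unit ball with $\gamma=1$. Under (2), the sequence $2\theta_t$ follows the original example with step size $\alpha'$, and losses are multiplied by $b^2/4$. Since $Q_T\le2R'$, Proposition 1 completes the proof. ∎

## 5 Discussion

### 5.1 Coupling of Model and Policy Learning

Under Assumptions 1 and 2, the model has sublinear regret however fast the policy changes. The polynomial growth comes from giving the newest episode weight $1/t$. If mini-batches are instead drawn from $\frac12\nu_t+\frac12\mu_t$, then (4) gives $\mathbb E\bar R_T\le2/(\alpha\gamma)$ for all $T$. This is a version of the combined replay of Zhang and Sutton (2017). Theorem 2 thus separates the two sampling rules by a factor of order $T^{4/7}$ at fixed $\alpha$ and $B$.

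### 5.2 Hyperparameter Sensitivity

The rate $Q_T$ decreases with $\alpha$, so in our class the largest admissible step size is best. The choice $\alpha\asymp T^{-1/2}$, which balances the last two terms of (1), has worst-case regret $\Theta(T^{3/4})$.

For linear models, the batch size does not affect the worst-case order. For fixed $\Lambda>0$ and fixed $\alpha$, regret $O(\sqrt T)$ holds in the worst case if and only if $B=\Omega(T^{1/4})$. Nan et al. (2025) suggest growing batches as a response to measurement noise. Our example shows that they can be needed even when the data are exact.

### 5.3 Limitations

The results concern constant-step SGD with one update per episode. They do not cover Adam, which Nan et al. (2025) use in their experiments. Quasar-convexity can fail for neural networks, and then only the first statement of Theorem 1 applies.

The nonlinear example uses a purpose-built model that depends on $T$, $\alpha$ and $B$, and a data process that observes $\theta_t$. We do not show that a particular policy update generates this process, or that the same lower bound holds for distributions fixed in advance.

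Corollary 1 assumes (5). It also requires a preconditioner computed from earlier episodes, whereas Nan et al. (2025) use the current one.

## 6 Conclusion

For smooth models with realizable quasar-convex losses, SGD with uniform replay has sublinear regret under arbitrary adaptive drift. At fixed step size and batch size, the worst-case order is $\sqrt T$ for linear models and $T^{4/7}$ for nonlinear ones. The gap is caused by mini-batch noise and closes at batch size $T^{1/4}$. The corresponding rates for adaptive optimizers, and for nonlinear models with data fixed in advance, are left open.

## Appendix

### A Derivation of the upper bound

An episode with large loss either keeps a large loss for some time, which shows up in the training loss, or the parameter soon moves away from it. We bound this movement with an envelope of the square root of the buffer loss. The auxiliary symbols in this section are independent of those in Section 4.

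**Elementary bounds.** Let $F$ be any average of the losses $\ell(\cdot;z)$. By Assumption 1, $\nabla F$ is 2-Lipschitz, and for $u,\theta\in\Theta$,

$$F\le\tfrac12,\qquad\|\nabla\ell\|^2\le2\ell,\qquad F(u)\le2F(\theta)+\|u-\theta\|^2. \tag{10}$$

For $\epsilon\in(0,1]$, let $N=\sqrt{\epsilon^2+2F}$. Then $N\le\sqrt2$ and $N\le\epsilon+F/\epsilon$.

Regard $r(\theta)$ as an element of $L^2$ of the averaging measure. Taylor's theorem gives

$$\langle\nabla F(\theta),u-\theta\rangle\le\langle r(\theta),r(u)\rangle-\|r(\theta)\|^2+\tfrac\Lambda2\|r(\theta)\|\,\|u-\theta\|^2 .$$

By Cauchy–Schwarz, $\langle r(\theta),r(u)\rangle+\epsilon^2\le N(\theta)N(u)$. Hence

$$\langle\nabla F(\theta),u-\theta\rangle\le N(\theta)\Big[N(u)-N(\theta)+\tfrac\Lambda2\|u-\theta\|^2\Big]. \tag{11}$$

**Blocks and parameters.** Write $f_t=\mathbb EF_t(\theta_t)$ and $l_t=\mathbb EL_t(\theta_t)$. For $n\le T$, let $\mathcal I=\{n,\dots,\min(2n-1,T)\}$ and $\mathcal R=\sum_{t\in\mathcal I}l_t$. It suffices to prove

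$$\mathcal R\le C(1+\mathcal E_T)Q_n, \tag{12}$$

because the values $Q_n$ for $n=1,2,4,\dots$ grow geometrically.

If $\alpha n$ is at most an absolute constant, then $\mathcal R\le n\le C\sqrt{n/\alpha}$. So assume that $\alpha n$ is large, and set

$$w=\Big\lfloor\frac n{32\alpha Q_n}\Big\rfloor,\qquad\epsilon=(\alpha Q_n)^{-1/2},\qquad a=16\alpha w\epsilon,\qquad b=\max\{8,a\Lambda\}.$$

We have $(\alpha n)^{1/2}\le\alpha Q_n\le2(\alpha n)^{4/7}$. It follows that $\alpha w\ge c(\alpha n)^{3/7}$ and $a\ge c(\alpha n)^{1/7}$. Therefore

$$w\ge1,\qquad\epsilon\le1,\qquad8\le b\le a,\qquad\alpha w^2\le n/1024. \tag{13}$$

**The envelope.** Fix $t$ such that $t,\dots,t+w-1$ all lie in $\mathcal I$. For $k$ in this window, let $N_k=\sqrt{\epsilon^2+2F_k}$ and

$$\Psi_k(\theta)=\min_{u\in\Theta}\Big\{\|u-\theta_t\|^2+a\big(N_k(u)-\epsilon\big)+b\|u-\theta\|^2\Big\},\qquad V_k=\Psi_k(\theta_k).$$

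All three terms are nonnegative. The triangle inequality and the choice $u=\theta_t$ give, respectively,

$$\|\theta_k-\theta_t\|^2\le2V_k,\qquad V_t\le16\alpha wF_t(\theta_t). \tag{14}$$

**Effect of one SGD step.** Abbreviate $\theta=\theta_k$, $F=F_k$ and $N=N_k$. Let $u$ attain the minimum in $\Psi_k(\theta)$, and put

$$\varphi=\|u-\theta_t\|^2,\qquad d=\|u-\theta\|,\qquad\bar\theta=\theta-\alpha\nabla F(\theta),\qquad\xi=\|\bar\theta-\theta\|.$$

The point $\bar\theta=\mathbb E_k\theta_{k+1}$ lies in $\Theta$ by convexity. Concavity of the square root and the descent lemma give

$$2\alpha N(\theta)\big[N(\bar\theta)-N(\theta)\big]\le2\alpha\big[F(\bar\theta)-F(\theta)\big]\le-2(1-\alpha)\xi^2\le-\tfrac74\xi^2 .$$

Expanding the square and using (11), we obtain

$$\|\bar\theta-u\|^2-d^2\le2\alpha N(\theta)\Big[N(u)-N(\bar\theta)+\tfrac\Lambda2d^2\Big]-\tfrac34\xi^2. \tag{15}$$

Next, compare $u$ with the candidate $\bar\theta$ in the minimum:

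$$a\big[N(u)-N(\bar\theta)\big]\le\|\bar\theta-\theta_t\|^2-\varphi+b\xi^2-bd^2 .$$

Young's inequality and $b\ge8$ give

$$\|\bar\theta-\theta_t\|^2-\varphi\le\frac8b\varphi+\Big(1+\frac b8\Big)\|\bar\theta-u\|^2\le\frac8b\varphi+\frac b2(d^2+\xi^2).$$

Since $a\Lambda\le b\le a$, the bracket in (15) is at most $8\varphi/(ab)+\frac32\xi^2$. The terms in $\xi^2$ then have a nonpositive sum, because $3\sqrt2\,\alpha<3/4$. Using $\varphi\le\min\{V_k,4\}$, we conclude that

$$b\big(\|\bar\theta-u\|^2-d^2\big)\le\frac{N(\theta)\varphi}{w\epsilon}\le\frac{V_k}w+\frac{4F(\theta)}{w\epsilon^2}.$$

By (10), $\mathbb E_k\|\theta_{k+1}-\bar\theta\|^2\le2\alpha^2F(\theta)/B$. Taking the same $u$ as a candidate at $\theta_{k+1}$ gives

$$\mathbb E_k\Psi_k(\theta_{k+1})\le\Big(1+\frac1w\Big)V_k+\Big(\frac4{w\epsilon^2}+\frac{2b\alpha^2}B\Big)F_k(\theta_k). \tag{16}$$

**Effect of one new episode.** We have $F_{k+1}\le F_k+L_{k+1}/n$, and so $N_{k+1}\le N_k+L_{k+1}/(n\epsilon)$. If $u'$ attains the minimum in $\Psi_k(\theta_{k+1})$, then (10) gives

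$$L_{k+1}(u')\le2L_{k+1}(\theta_{k+1})+\Psi_k(\theta_{k+1}).$$

By (13), $a/(n\epsilon)=16\alpha w/n\le1/w$. Hence, for every choice of $\nu_{k+1}$,

$$V_{k+1}\le\Big(1+\frac1w\Big)\Psi_k(\theta_{k+1})+\frac{32\alpha w}nL_{k+1}(\theta_{k+1}). \tag{17}$$

**Summation.** Iterate (16) and (17), and use (14) with $(1+1/w)^{2w}\le e^2$. For every $k$ in the window,

$$\mathbb E\|\theta_k-\theta_t\|^2\le2e^2\Big[16\alpha wf_t+\Big(\frac4{w\epsilon^2}+\frac{2b\alpha^2}B\Big)\sum_{j=t}^{t+w-1}f_j+\frac{32\alpha w}n\sum_{j=t}^{t+w-1}l_j\Big].$$

By (10), we also have

$$L_t(\theta_t)\le\frac1w\sum_{k=t}^{t+w-1}\big(2L_t(\theta_k)+\|\theta_k-\theta_t\|^2\big).$$

Sum over all $t$ whose window lies in $\mathcal I$, and use $\sum_{t\le k}L_t(\theta_k)=kF_k(\theta_k)\le2nF_k(\theta_k)$. The remaining episodes of the block contribute at most $w/2$. Thus

$$\mathcal R\le\frac w2+C\mathcal E_T\Big(\frac n{\alpha w}+w+\frac1{\alpha\epsilon^2}+\frac{b\alpha w}B\Big)+\frac{64e^2\alpha w^2}n\mathcal R .$$

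By (13), the last term is at most $\mathcal R/2$. Each of $n/(\alpha w)$, $w$ and $1/(\alpha\epsilon^2)$ is at most $CQ_n$. Finally,

$$\frac{b\alpha w}B\le w+\frac{16\Lambda\alpha^2w^2\epsilon}B\le w+\frac{\Lambda n^2}{B\alpha^{1/2}Q_n^{5/2}}\le2Q_n,$$

since $Q_n^{7/2}\ge\Lambda n^2/(B\alpha^{1/2})$. This proves (12) and Theorem 1. ∎

### B Derivation of the lower bound

We prove Proposition 1 in the notation of Section 4.2. The constants $C$, and those hidden in $O(\cdot)$, do not depend on $\lambda$, $c_0$ or $C_0$.

**One step.** Consider an episode $t$ of the second phase, which begins at $t_0=T_0+1$. Put $S=s/h$ and $Y=y/h$, and mark updated values by $+$.

Let $\hat\mu_{\rm c}$, $\hat\mu_\pm$ and $\hat\mu_{\rm g}$ be the fractions of the mini-batch equal to the corresponding points. Let $\hat\mu_{\rm new}$ be the fraction on those $z_j$ with $j-1<s<j+2$. There are at most three such points. Define

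$$\varepsilon_t=\alpha\big[\sigma^2+\sigma(\hat\mu_++\hat\mu_-)+\hat\mu_{\rm new}\big],\qquad\kappa_t=\alpha\sigma\psi^2\,T_0/t .$$

Here $T_0/t\in[1/2,1]$, since $N\le T_0$. Each $z_j$ has buffer mass at most $Cw/T$, so

$$v^2\le\varepsilon_t\le\lambda^4,\qquad\mathbb E_t\varepsilon_t\le C\alpha(\sigma^2+w/T)\le C/R. \tag{18}$$

Suppose that $\chi=1$ near $p$, that $\|p\|^2\le2$, and that $\|y\|\le2\sqrt\sigma$. Differentiating the losses gives

$$\begin{aligned}
p^+&=p-2\hat\mu_{\rm c}\psi^2v\,\partial_SU\,\nabla s+O(\varepsilon_t),\\
\zeta^+&=(1-\alpha\hat\mu_{\rm g})\zeta+O(\varepsilon_t),\\
Y^+&=(I-M)Y+Z\mathbf e,
\end{aligned} \tag{19}$$

where

$$M=\alpha\psi^2\big[2\hat\mu_{\rm c}\sigma\varsigma'\cdot(K-I)+(\hat\mu_++\hat\mu_-)I\big],\qquad Z=-\lambda\psi^2\|p\|\sqrt{\alpha B}\,(\hat\mu_+-\hat\mu_-).$$

In $M$, the derivative $\varsigma'$ is evaluated at $Y^\top(K-I)Y$. The remainders in (19) come from differentiating $\|p\|$ and $\psi$, and from the points $z_j$. Per sample they are $O(\sigma^2)$ for $z_{\rm c}$, $O(\sigma)$ for $z_\pm$, and $O(1)$ for the points counted in $\hat\mu_{\rm new}$.

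Since $\alpha\psi^2(\hat\mu_++\hat\mu_-)I\preceq M\preceq I$, the norm $\|y^+\|$ is at most a convex combination of $\|y\|$ and $\lambda\sqrt\sigma\|p\|$. The bound $\|y\|\le2\sqrt\sigma$ is therefore preserved. Taylor's theorem, (7) and (18) give

$$s^+=s-2\hat\mu_{\rm c}\psi^2v\|\nabla s\|^2\partial_SU+O(\varepsilon_t),\qquad q^+=q+O(\varepsilon_t). \tag{20}$$

**Stopping time.** Let $\tau$ be the first $t\ge t_0$ at which $\sum_{t_0\le i<t}\varepsilon_i>\lambda^4$ or $t=t_0+N$. From now on, sums without limits range over $t_0\le t<\tau$. By (18), $\sum\varepsilon_t\le2\lambda^4$.

Induction using (20) shows that, up to and including time $\tau$,

$$q\le C\lambda^4,\qquad|s|\le C(1+vN),\qquad\|y\|\le2\sqrt\sigma .$$

For small $\lambda$ and our choice of $m$, these bounds keep $\chi=1$ near $p$ and $1/2\le\|p\|^2\le2$, which closes the induction. Thus (19) and (20) hold before $\tau$, and $\|\nabla s\|^2=1+O(\lambda^2)$ by (7).

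**Moments.** The buffer masses of $z_{\rm c}$ and $z_\pm$ give

$$\mathbb E_t[MY]=\kappa_t(\nabla_YU+Y),\qquad\mathbb E_tM\succeq\kappa_tI,\qquad\mathbb E_t\|M\|^2\le C\alpha\kappa_t .$$

Conditionally on $M$, the variable $Z$ is symmetric. It is also a sum of $B$ independent symmetric terms, each with square at most $2\lambda^2\alpha/B$. Writing $\Sigma_t=\mathbb E_tZ^2$, we get

$$\Sigma_t=\lambda^2\psi^2\|p\|^2\kappa_t\le2\lambda^2\kappa_t,\qquad\mathbb E_tZ^4\le3\Sigma_t^2+2\lambda^2\alpha\Sigma_t\le\lambda^2\Sigma_t .$$

Odd powers of $Z$ vanish in expectation, and $(I-M)^2\preceq I-M$. Hence

$$\begin{aligned}
\mathbb E_t\|Y^+\|^2&\le(1-\kappa_t)\|Y\|^2+\Sigma_t,\\
\mathbb E_t\|Y^+\|^4&\le(1-\kappa_t)\|Y\|^4+6\Sigma_t\|Y\|^2+\lambda^2\Sigma_t .
\end{aligned}$$

Let $\Sigma=\mathbb E\sum\Sigma_t$. Since $Y=0$ at time $t_0$, summing up to the bounded stopping time $\tau$ gives

$$\mathbb E\sum\kappa_t\|Y\|^2\le\Sigma,\qquad\mathbb E\sum\kappa_t\|Y\|^4\le13\lambda^2\Sigma. \tag{21}$$

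**Forward motion.** Let $\Xi(S,Y)$ be $\frac12Y^\top A(S)Y$ multiplied by a fixed smooth, compactly supported function of $Y$ that equals 1 near the origin. We study the corrected position $X=s+h\,\Xi(S,Y)$. Put

$$\mathcal D_t=\kappa_t\big(\lambda^2\|Y\|^2+\|Y\|^4\big)+\lambda^2\Sigma_t .$$

The increment of $X$ has three parts.

First, $\partial_SU=\frac12Y^\top K'Y+O(\|Y\|^4)$ for all $Y$, and $|\partial_SU|\le C\|Y\|^2$. So (20) gives

$$\mathbb E_t[s^+-s]=-\tfrac12h\kappa_tY^\top K'Y+O(h\mathcal D_t+\mathbb E_t\varepsilon_t). \tag{22}$$

Second, hold $S$ fixed and move from $Y$ to $(I-M)Y$. By a first-order expansion, the expected change of $\Xi$ is

$$-\kappa_tY^\top AKY+O(\kappa_t\|Y\|^4+\alpha\kappa_t\|Y\|^2).$$

Then add $Z\mathbf e$ and expand to third order, with remainder $O(Z^4)$. The odd terms have mean zero given $M$. By (8), the second derivative of $\Xi$ in the direction $\mathbf e$ at $(I-M)Y$ is $a_0+O(\|Y\|^2)$. Therefore

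$$\mathbb E_t\big[\Xi(S,Y^+)-\Xi(S,Y)\big]=-\kappa_tY^\top AKY+\tfrac12a_0\Sigma_t+O(\mathcal D_t). \tag{23}$$

Third, $|\partial_S\Xi(\cdot,Y^+)|\le C\min\{1,\|Y^+\|^2\}$ and $|s^+-s|\le Ch\kappa_t\|Y\|^2+C\varepsilon_t$. Since $\mathbb E_t\|Y^+\|^2\le\|Y\|^2+\lambda^2$, we obtain

$$h\,\mathbb E_t\big|\Xi(S^+,Y^+)-\Xi(S,Y^+)\big|\le C(h\mathcal D_t+\mathbb E_t\varepsilon_t). \tag{24}$$

By (8), $Y^\top AKY=-\frac12Y^\top K'Y$. The quadratic term in (22) therefore cancels $h$ times the one in (23), leaving

$$\mathbb E_t[X^+-X]\ge\tfrac12a_0h\Sigma_t-C(h\mathcal D_t+\mathbb E_t\varepsilon_t).$$

By (21), $\mathbb E\sum\mathcal D_t\le15\lambda^2\Sigma$. Also $X=0$ at time $t_0$, and $|X-s|\le Ch\le C\lambda^2$. We now fix $\lambda$ small enough that summing gives

$$\mathbb Es_\tau\ge\tfrac14a_0h\Sigma-1. \tag{25}$$

**Duration of the motion.** By (18) and Markov's inequality, $\Pr(\tau<t_0+N)\le Cc_0/\lambda^4$. Fix $c_0$ so that this is at most $1/4$.

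Let $\Pi_t=\prod_{t_0\le i<t}(1-\alpha\hat\mu_{{\rm g},i})$, which is nonincreasing in $t$. By (19), $|\zeta_t|\le\Pi_t+C\lambda^4$ for $t\le\tau$. In episode $T_0+k$ the point $z_{\rm g}$ has buffer mass at least $k/(2T)$. Hence

$$\mathbb E\,\Pi_{t_0+k}\le\exp\big(-\alpha k^2/(4T)\big).$$

For $k=\lfloor N/2\rfloor$, condition (9) gives $\alpha k^2/T\ge c\,c_0^2C_0^2$. For large $C_0$, it follows that $\Pi_{t_0+k}\le1/8$ with probability at least $3/4$.

So with probability at least $1/2$, we have $\tau=t_0+N$, and $\psi=1$ throughout the second half of the phase. In those episodes $\Sigma_t\ge\lambda^2\alpha\sigma/4$. Thus $\Sigma\ge\lambda^2\alpha\sigma N/16$, and (25) becomes

$$\mathbb Es_\tau\ge\frac{a_0\lambda^2}{64}\,vN-1. \tag{26}$$

**Regret.** By (20), $|s^+-s|\le Cv+C\varepsilon_t$, and $C\sum\varepsilon_t\le1/2$ for small $\lambda$.

Fix an integer $j$ with $0\le j\le s_\tau-1$. Let $t_2$ be the first time at which $s\ge j+1$, and let $t_1$ be the last earlier time at which $s\le j$. Then $1\le Cv(t_2-t_1)+1/2$. Since $v$ is small, at least $c/v$ episodes before $\tau$ have $s\in(j,j+1)$.

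The point $z_j$ is therefore presented at least $\min\{w,c/v\}\ge c/v$ times before $\tau$. Each presentation has $L_t(\theta_t)\ge\|p\|^2/4\ge1/8$. There are at least $s_\tau-1$ such integers $j$, so (26) gives

$$\mathbb E\bar R_T\ge\frac cv\big(\mathbb Es_\tau-1\big)\ge\frac cv\Big(\frac{a_0\lambda^2}{64}\,vN-2\Big).$$

Finally, $vN\ge c_0\alpha R^2/(2T)\ge c_0C_0^2/2$. For large $C_0$, the right-hand side is at least an absolute constant times $N$, and hence at least an absolute constant times $R$. ∎
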